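# Grounding Once: Query Answering under Weakly-Sticky Datalog± and Its Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milani, Calì and Bertossi answer a conjunctive query (CQ) over a weakly-sticky program by a grounding that is resumed once per query variable. We show that one grounding serves all CQs, if each query is rewritten into a single CQ of polynomial size. The rewriting depends only on the query and the maximum arity. The grounding takes polynomial time in the data and doubly exponential time overall. The construction applies to the larger class of *anchored* programs with single-atom heads, given a finite set of terms that witnesses membership. This class covers shy programs and, after splitting rules, warded ones. For programs with *generalized stickiness* of the oblivious chase, we compute this set without the oracle for finite positions that earlier algorithms require. CQ answering is therefore decidable for these programs, and it is polynomial in the data for rule sets that have the property on every database.

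## 1 Introduction

Datalog± languages describe ontologies by rules that may invent values. For instance, $r(X,Y)\to\exists Z\,r(Y,Z)$ says that every edge is followed by another. From one edge, the *chase* builds an infinite path of labelled nulls. Query answering must use this structure without computing all of it. One can *ground* the rules against the data, *rewrite* the query against the rules, or combine the two.

Weakly-sticky (WS) programs [3] restrict what happens to a value once it has been joined. Unless the value comes from a position of finite rank, all later consequences must keep it. Milani, Calì and Bertossi [14, Theorem 1] gave a deterministic algorithm, GroundWS, that turns a WS program and a CQ into a ground program with the same answers. It takes polynomial time in the data and doubly exponential time overall. Following Leone et al. [9], it freezes all nulls and resumes the chase once per query variable. Its output thus depends on the query, and the degree of the polynomial can be exponential in the number of query variables. The hybrid method of [14] grounds independently of the query, but its rewriting depends on the data.

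Bertossi and Milani [2,13] went further with the class GSCh of programs with *generalized stickiness of the chase*. It exempts every position that holds finitely many values in the chase. Their algorithm still uses resumptions, and it must be told which positions are finite. Since finiteness is undecidable for arbitrary programs, they treat the full class only relative to an oracle. Their polynomial bound also assumes that these positions hold polynomially many values.

We remove both the resumptions and the oracle. All rules in this paper have one head atom.

1. We define *$K$-anchored* programs, where $K$ is a finite set of Skolem terms. In such a program a joined null may be dropped when none of its children is kept. For suitable $K$, the class contains the WS, GSCh and shy programs, and the warded ones after splitting rules (Section 3).
2. Given $K$, we compile a $K$-anchored program into one database, without seeing a query. Each CQ is then answered by evaluating one CQ of polynomial size, obtained from the query and the maximum arity alone (Theorem 1). For WS programs, compilation meets the time bounds of [14] (Corollary 1).
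3. If queries must stay unchanged, then for fixed WS rules we ground for all queries with $m$ variables in polynomial time of degree $O(m)$. This order is optimal (Theorem 2).
4. For every program in GSCh, defined over the oblivious chase, we compute $K$ without an oracle. If the rules give a GSCh program on every database, query answering is polynomial in the data, with no further assumption (Theorem 3).

Completing the data and rewriting the query separately is the *combined approach* [10,16]. The closest results on it are those of Gottlob, Manna and Pieris [5,6], for linear rules and, under restrictions on the schema, for guarded- and sticky-based classes. They require the completion to be polynomial in the rules too, which is impossible for unrestricted WS programs.

We also borrow several ideas. A query that guesses a short derivation is due to Gottlob and Schwentick [8]. Saturation by derived rules appears in [7,12], birth atoms in [15], and critical databases in [11]. The fact that joined values remain visible at the root of a proof underlies [3].

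## 2 Preliminaries

### 2.1 Basic definitions

A *rule* has the form $\varphi(\bar X,\bar Z)\to\exists\bar Y\,p(\bar X,\bar Y)$, where the body $\varphi$ is a conjunction of atoms. Constants are allowed. The variables $\bar X$, shared by body and head, form the *frontier*. A *program* $\mathcal P=(\Sigma,D)$ consists of a finite set of rules and a database.

For a CQ $q$ and an instance $I$, $q(I)$ is the set of tuples of constants that answer $q$ in $I$. The set $\mathit{ans}(q,\mathcal P)$ is the intersection of $q(I)$ over all models $I$ of $\mathcal P$.

We use a *normal form*. A rule with existential variables $Y_1,\dots,Y_k$, $k\ge1$, is replaced by

$$\varphi\to\exists Y_1\,B_{f_1}(\bar X,Y_1),\qquad B_{f_k}(\bar X,\bar Y)\to p(\bar X,\bar Y),$$
$$B_{f_i}(\bar X,Y_1,\dots,Y_i)\to\exists Y_{i+1}\,B_{f_{i+1}}(\bar X,Y_1,\dots,Y_{i+1})\quad(1\le i<k).$$

Here $\bar X$ lists each frontier variable once, the $f_i$ are new function symbols, and the $B_{f_i}$ are new *birth predicates*. Databases and queries use the original schema, so the answers do not change. From now on, rules are applied in normal form.

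We write $s$ for the size of the program in normal form and $b\ge1$ for the maximum number of body atoms. We write $w$ for the maximum arity, or $2$ if that is larger.

### 2.2 Chase and Skolem terms

A *trigger* is a rule together with a homomorphism from its body into an instance. Its *premises* are the images of the body atoms, and its *frontier values* are the images of the frontier variables. Applying it adds the head, with fresh nulls for the existential variables.

A *derivation* is a finite or infinite sequence of distinct atoms that starts with $D$. Each later atom is produced by a specified trigger with earlier premises. An atom *depends on* itself and on everything its premises depend on. A derivation is *complete* if its atoms form a model of the original program. The *oblivious chase* applies every trigger once, in a fair order. Omitting the steps that repeat an atom makes it a complete derivation.

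Each null $t$ first occurs in its *birth atom* $\beta_t=B_f(t_1,\dots,t_k,t)$. Its *parents* form the set $\mathrm{par}(t)=\{t_1,\dots,t_k\}$. Every atom containing $t$ depends on $\beta_t$. The *name* of $t$ is the Skolem term $\mathrm{sk}(t)=f(\mathrm{sk}(t_1),\dots,\mathrm{sk}(t_k))$, and constants name themselves. Constants have *depth* $0$. The depth of $f(\bar t)$ is one plus the maximum depth in $\bar t$, with $\max\emptyset=0$. A null has the depth of its name.

The *Skolem chase* $\mathcal C$ is the least instance that contains $D$ and is closed under the rules, where a head $\exists Y\,B_f(\bar X,Y)$ is read as $B_f(\bar X,f(\bar X))$. The map $\mathrm{sk}$ sends every derivation into $\mathcal C$, and the oblivious chase onto $\mathcal C$. It is standard that $\mathit{ans}(q,\mathcal P)=q(\mathcal C)=q(\delta)$ for every complete derivation $\delta$ [4,11].

### 2.3 Stickiness and its extensions

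**Sticky and WS programs [3].** Mark each body variable that is missing from the head of its rule. Then repeat the following step: if a marked variable occurs at a position $\pi$ in some body, mark each frontier variable that occurs at $\pi$ in a head. A program is *sticky* if no marked variable is repeated in a body.

The *dependency graph* has the positions as vertices. Each body position of a frontier variable has an edge to every head position of that variable. It also has a *special* edge to every position of an existential variable in that head. A position has *finite rank* if it cannot be reached from a cycle with a special edge. A program is *WS* if every marked variable repeated in a body occurs there at a position of finite rank.

**GSCh programs [2,13].** A position is *finite* if finitely many terms occur there in the oblivious chase. Consider a trigger of this chase and a variable that is repeated in its body but occurs there at no finite position. The program is in *GSCh* if the value of every such variable occurs in the conclusion of the trigger, and in every atom obtained from that conclusion by a chain of further triggers.

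The normal form only inserts birth atoms, which carry all frontier values. It therefore preserves this property for values that are nulls, which is all we use.

## 3 Anchored Programs

A *base* $K$ is a finite set of ground Skolem terms that contains the constants of $\mathcal P$ and is closed under subterms. A term of a derivation is *inner* if its name is in $K$, and *outer* otherwise. Parents of inner nulls are inner. We write $\mathrm{out}(\alpha)$ for the set of outer nulls of an atom $\alpha$.

Let $K_d$ be the base of all terms of depth at most $d$ over the constants and function symbols of $\mathcal P$. From $|K_{d+1}|\le s+s|K_d|^{w-1}$ we get

$$|K_d|\le s^{(w+1)^d}.\tag{1}$$

Comparing two copies of the same occurrence of a value is harmless, so we do not count it as a join. Define an equivalence relation, being *twins*, on the positions of each atom of a derivation.

- On database atoms it is equality.
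- On a derived atom it is generated by the pairs of positions whose head variables are equal, or are matched to twin positions of the premise of a single body atom.

Twin positions hold equal terms. A body variable is a *join variable* of a trigger unless all its occurrences lie in one body atom, at twin positions of its premise. A term is *joined at* $\alpha$ if it is the value of a join variable of the trigger that produces $\alpha$.

**Definition 1.** Fix a base $K$ and a derivation $\delta$. For $\alpha\in D$, let $\mathrm{pend}(\alpha)=\emptyset$. For an atom $\alpha$ with premises $\gamma_1,\dots,\gamma_k$, let

$$J(\alpha)=\{\text{outer nulls joined at }\alpha\}\cup\bigcup_i\mathrm{pend}(\gamma_i),$$
$$\mathrm{pend}(\alpha)=\{u\in J(\alpha): u\text{ is a parent of a frontier value of the trigger for }\alpha\}.$$

- $\delta$ is *$K$-anchored* if $\mathrm{pend}(\alpha)\subseteq\mathrm{out}(\alpha)$ for every $\alpha$.
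- $\delta$ is *$K$-sticky* if every outer null joined at an atom $\alpha$ occurs in all atoms that depend on $\alpha$.
- A program is *$K$-anchored* if it has a complete $K$-anchored derivation.

Thus a joined null stays pending, and must be kept, only while one of its children is passed on. Every member of $\mathrm{pend}(\alpha)$ was joined at an atom on which $\alpha$ depends. Hence $K$-sticky derivations are $K$-anchored.

**Example 1.** Take $D=\{r(a,a')\}$ and the rules

$$r(X,Y)\to\exists Z\,r(Y,Z),\qquad r(X,Y),r(Y,Z)\to u(X).$$

The second rule joins and drops infinitely many nulls, so the program is not in GSCh. However, the value of $Y$ is never a parent of the value of $X$. Nothing is ever pending, and the program is $K_0$-anchored. ∎

**Proposition 1.**

1. *A WS program with $e$ existential variables is $K_e$-anchored.*
2. *Sticky programs and shy programs [9] are $K_0$-anchored. A warded program [1] can be turned into a $K_0$-anchored one with the same answers by splitting each rule into at most two.*

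Every GSCh program is also $K$-anchored for some $K$, by Theorem 3 below. Complete proofs of all statements are in the Appendix.

## 4 Grounding Based on Summaries

GroundWS stores nulls for a query to use later. We store rules that can recreate those nulls.

Fix a base $K$ and treat its elements as constants in rules. Only the constants of $\mathcal P$ may occur in answers. Let $\Sigma_K$ consist of:

- the rules of $\Sigma$;
- the atoms of $D$, as rules with empty bodies;
- the rule $\varphi(\bar t,\bar Z)\to B_f(\bar t,f(\bar t))$, for each rule $\varphi(\bar X,\bar Z)\to\exists Y\,B_f(\bar X,Y)$ and each $f(\bar t)\in K$.

A *summary* is a rule $\Gamma\to A$ with at most $w$ body atoms, whose terms are variables or elements of $K$. The variables of $A$ that do not occur in $\Gamma$ are existential. A *specialization* of $A$ is obtained by substituting terms for them. We identify summaries that differ by a renaming of variables.

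Let $L=b(w+1)+1$. The algorithm **Summarize** takes $\mathcal P$ and $K$ and proceeds as follows.

1. Set $\Theta=\emptyset$.
2. For each summary $\Gamma\to A$, regard $\Gamma$ as an instance, with its variables as nulls. Add the summary to $\Theta$ if at most $L$ applications of rules from $\Sigma_K\cup\Theta$ give an instance that contains a specialization of $A$.
3. Repeat Step 2 until $\Theta$ is stable, and return $\Theta$.

**Example 2.** For Example 1 and $K=K_0$, the set $\Theta$ contains

$$\to\exists y\,B_f(a',y),\qquad B_f(x,y)\to\exists z\,B_f(y,z),$$
$$B_f(x,y)\to r(x,y),\qquad B_f(x,y)\to u(y).$$

The last summary hides the creation of two nulls and a join on one of them. ∎

**Lemma 1.** *Summarize runs in time $(s+|K|)^{O(b^2w^3)}$ and returns $(s+|K|)^{O(w^2)}$ summaries. All of them are true in $\mathcal C$.*

Let $V$ be a finite set of outer nulls of a derivation. The *pattern* $\alpha^V$ is obtained from an atom $\alpha$ by replacing

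- each inner term by its name,
- each $u\in V$ by a variable $x_u$, and
- the entries of each remaining twin class by a fresh variable for that class.

Fresh variables are never shared between two patterns, and specializations of a pattern substitute for its fresh variables. Put $\Lambda(V)=\{\beta_t^V:t\in V\}$.

**Proposition 2.** *Let $M$ be a finite set of atoms of a $K$-anchored derivation, and let $V$ be the set of outer nulls in $M$. Starting from the empty instance, $|V|$ applications of summaries from $\Theta$ produce the atoms of $\Lambda(V)$, in order of birth. For each $\alpha\in M$, one further application produces $\alpha^V$. It uses a summary without existential variables.*

*Proof (sketch).* An atom follows from the birth patterns of its pending nulls and of any other nulls we wish to name. A joined null that is no longer pending can be recreated inside a summary, because no named null has it as a parent. □

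## 5 A Hybrid Approach with One Conjunctive Query

Let $q$ have $m$ variables and $n$ atoms, and put $r=m+n$. For a $K$-anchored program, Proposition 2 shows that each answer has a proof of at most $r$ steps from $\Theta$. This gives the following method.

1. Off-line, store $\Theta$ as one table, with a row per summary. Add tables for constants, equality and Boolean operations. Call this database $G(\mathcal P,K)$.
2. Given $q$, build a CQ $q^*$ that says: some sequence of $r$ rows is a valid sequence of rule applications, and its result contains a match of $q$.
3. Evaluate $q^*$ on $G(\mathcal P,K)$.

**Theorem 1.** *Let $\mathcal P$ be a program and $K$ a base.*

1. *The database $G(\mathcal P,K)$ has size $(s+|K|)^{O(w^2)}$. It is computed from $\mathcal P$ and $K$ in time $(s+|K|)^{O(b^2w^3)}$.*
2. *For every CQ $q$ over the schema of $\mathcal P$, the CQ $q^*$ is computed from $q$ and $w$ alone, in time polynomial in $|q|+w$.*
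3. *Always $q^*(G(\mathcal P,K))\subseteq\mathit{ans}(q,\mathcal P)$. If $\mathcal P$ is $K$-anchored, equality holds for every $q$.*

Proposition 1 and inequality (1) now give the following.

**Corollary 1.** *From a WS program $\mathcal P$ one can compute a single database $G$ such that $\mathit{ans}(q,\mathcal P)=q^*(G)$ for all CQs $q$. The time is polynomial in the data and doubly exponential in the size of $\mathcal P$. For sticky, shy and warded programs, it is polynomial in the data and singly exponential overall. For warded programs, $w$ is measured after splitting.*

For WS programs the off-line phase cannot be singly exponential. Otherwise CQ answering would be in EXPTIME, whereas it is 2EXPTIME-complete [3].

Summaries also improve the grounding when, as in GroundWS, the query is left unchanged.

**Theorem 2.**

1. *Given $m$, a base $K$ and a $K$-anchored program $\mathcal P$, one can compute in time $(s+|K|+m)^{O(b^2w^3+w^2m)}$ a finite instance $I_m$ such that $q(I_m)=\mathit{ans}(q,\mathcal P)$ for all CQs with at most $m$ variables.*
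2. *There are a fixed sticky rule set and databases with $N+1$ atoms for which every such instance, for $m\ge2$, has at least $N^{\lfloor m/2\rfloor}$ terms.*

Part 2 shows that Corollary 1 would be false without rewriting the query. For fixed WS rules, Part 1 gives degree $O(m)$ in the data.

By comparison, run GroundWS on $N$ facts for a unary predicate $u$, with the rules $u(X),u(Y)\to\exists Z\,p(X,Y,Z)$ and $p(X,Y,Z)\to u(Z)$. Each resumption creates a null for every pair of newly frozen nulls. After $m$ resumptions there are at least $N^{2^m}$ nulls.

## 6 Finding a Base without an Oracle

Let $\Pi^*$ be the set of positions at which $\mathcal C$ has finitely many terms. Let $K^*$ be the least base containing those terms. The set $\Pi^*$ includes all finite positions of the oblivious chase.

We compute $K^*$ for GSCh programs. The difficulty is knowing when to stop, since a position that looks finite may receive more terms later. We use summaries to discover missing terms and to certify that positions are infinite.

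Fix a base $K$ and its set $\Theta$. A *frame* for a position $\pi$ is a sequence of atoms $F_1,\dots,F_k,E$, with $1\le k\le w$, such that:

- $F_i$ has a birth predicate, and its last argument is a variable $x_i$ that occurs in no earlier atom;
- the summaries $F_1,\dots,F_{i-1}\to F_i$, for $i\le k$, and $F_1,\dots,F_k\to E$ are in $\Theta$.

Inductively, $x_i$ is *relevant* if it stands at $\pi$ in $E$, or is an argument of some $F_j$ with $x_j$ relevant.

For a relevant $x_i$, put $\Gamma=\{F_1,\dots,F_{i-1}\}$. A *$\Gamma$-pattern* is an atom $A$ with $(\Gamma\to A)\in\Theta$, taken up to renaming of its existential variables. The *flow graph* has a node $(A,j)$ for each argument index $j$ of each $\Gamma$-pattern $A$.

To define its edges, match the body atoms of a rule of $\Sigma$ to $\Gamma$-patterns $A_1,A_2,\dots$ with disjoint existential variables. Suppose that the resulting head is a specialization of a $\Gamma$-pattern $A'$, and that argument $j$ of body atom $l$ is a frontier variable $Y$. There is an edge from $(A_l,j)$ to $(A',j')$ if argument $j'$ of the rule head is $Y$. There is a *special* edge if that argument is the existential variable.

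A node *feeds* $\pi$ if, in such a graph, a possibly empty path leads from it to the last argument of $F_i$. We say that:

- $\pi$ is *pumpable* if it is fed by a node on a cycle with a special edge;
- $z\in K$ *reaches* $\pi$ if $\pi$ is fed by a node whose entry is $z$, or if some summary in $\Theta$ has an empty body and has $z$ at $\pi$ in its head.

**Lemma 2.** *If $z$ reaches $\pi$, then $z$ is a subterm of a term at $\pi$ in $\mathcal C$. If $\pi$ is pumpable, then $\pi\notin\Pi^*$.*

**Lemma 3.** *There is a number $H$, depending only on $\mathcal P$ and $K$, for which the following holds. Let $t^*$ occur at $\pi$ in a $K$-sticky derivation.*

1. *If $z\in K$ is a subterm of $\mathrm{sk}(t^*)$ and is not a proper subterm of any element of $K$, then $z$ reaches $\pi$.*
2. *If $t^*$ has depth greater than $H$, then $\pi$ is pumpable.*

The algorithm **FindBase** runs one branch for each set $\Pi$ of positions. It interleaves the branches and stops when one returns. Each branch proceeds as follows.

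1. Set $K=K_0$.
2. Let $K^+$ consist of $K$ and all terms $f(\bar t)$ with arguments in $K$. Compute the summaries and flow graphs for $K^+$.
3. If some $z\in K^+\setminus K$ reaches a position of $\Pi$, add $z$ to $K$ and go to Step 2.
4. If every position outside $\Pi$ is pumpable, return $K$. Otherwise abandon the branch.

**Theorem 3.** *Let GSCh be defined over the oblivious chase, and let $\nu$ be the number of positions.*

1. *On every $\mathcal P$ in GSCh, FindBase returns $K^*$ in time $2^{\nu}(s+|K^*|)^{O(b^2w^4)}$, and $\mathcal P$ is $K^*$-anchored. Hence one algorithm, with no oracle, answers CQs over all GSCh programs.*
2. *Suppose that $(\Sigma,D)$ is in GSCh for every database $D$. From $\Sigma$ one can compute $d$ such that every $(\Sigma,D)$ is $K_d$-anchored. Hence compilation and CQ answering are polynomial in the data.*

*Proof (sketch).* The first outer null to be joined and then lost must have occurred at a finite position while the chase was still $K$-sticky. Step 3 detects a missing subterm of it. For Part 2, every loss of a joined null can be reproduced, at the same depth, on one fixed database. □

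## 7 Conclusions

A WS program can be grounded once for all CQs, within the time bounds that GroundWS has for a single query. Each query then becomes one CQ that depends on the program only through its maximum arity. The same method applies to all of GSCh without an oracle.

**Efficiency and limits.** Summarize enumerates all summaries, so our results are complexity bounds and make no claim about practical speed. For an individual GSCh program, the bound involves $|K^*|$, which we do not bound by the input size. FindBase assumes membership in GSCh and does not test it. Theorem 1 applies to any complete anchored derivation once $K$ is given. We leave open whether $K$ can be computed for all anchored programs, or when generalized stickiness is assumed only of a restricted chase.

## A Appendix

**Proof of Proposition 1.**

*Part 1.* The normal form of a WS program is WS. Indeed, the added bodies have no repeated variables, and the marks in the original bodies are unchanged. Moreover, a path between original positions that passes only through birth predicates contracts to one edge of the original dependency graph. That edge is special if the path has a special edge.

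Consider the oblivious chase. An unmarked variable occurs in the head, and only at positions where no body has a marked variable. By induction, a null assigned to it occurs in all dependent atoms. So a joined null $u$ that is later lost occurs at a position $\pi$ of finite rank.

Suppose that $u$ has depth greater than $e$. Then there is a chain of $e+1$ nulls, each a parent of the next, that ends in $u$. Tracing the occurrences of these nulls gives a path in the dependency graph. It passes through their birth positions, enters each after the first by a special edge, and ends at $\pi$. Two of the nulls have the same birth predicate. Thus $\pi$ is reachable from a cycle with a special edge, a contradiction. Hence the chase is $K_e$-sticky.

*Part 2.* In a sticky program no joined null is lost, by the same marking argument.

For the other two classes, consider these properties of a trigger:

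- (i) no variable occurring in two body atoms takes a null;
- (ii) no two frontier variables from different body atoms take the same null.

The definition of shyness [9] guarantees (i) and (ii) throughout the chase. The definition of wardedness [1] guarantees that each rule falls into one of two cases. Either its frontier variables never take nulls, or one body atom, the *ward*, contains all frontier variables that can take nulls and shares with the other atoms only variables that cannot.

In the second case, move the other body atoms, if any, into a new rule. Its head is a new atom holding their variables that occur in the ward or in the original head. Use this atom in their place in the original rule. These variables take only constants, and the answers do not change.

In both classes, every trigger now satisfies (i) and (ii), or has only constants as frontier values. This remains true in normal form. We show by induction that nothing is pending and that equal nulls within an atom stand at twin positions.

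If the frontier values are constants, both claims are immediate. Otherwise, (i) and the induction hypothesis show that no null is joined, so $J(\alpha)=\emptyset$. By (ii), two occurrences of a null in $\alpha$ come from one body atom. They are twins in its premise, and hence in $\alpha$. ∎

**Proof of Lemma 1.** A summary has at most $w+1$ atoms and $w(w+1)$ variables. So the number of summaries and of rules in $\Sigma_K$ is at most some $T=(s+|K|)^{O(w^2)}$. There are at most $T+1$ rounds, with at most $T$ candidates each. An application chooses a rule and at most $w+b$ premises among at most $w+L$ atoms. Hence $(T(w+L)^{w+b})^{O(L)}$ sequences are examined per candidate, which gives the time bound.

The rules of $\Sigma_K$ are true in $\mathcal C$, with each element of $K$ denoting itself. Each added summary is a logical consequence of $\Sigma_K$ and of summaries added earlier. ∎

For Proposition 2 we need three lemmas. We use without further mention that $\alpha^V=\alpha^{V\cap\mathrm{out}(\alpha)}$. Also, if $W\subseteq V$, then $\alpha^V$ is a specialization of $\alpha^W$. Hence $\Lambda(W)$ maps into $\Lambda(V)$, fixing every $x_u$ with $u\in W$.

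For $W\subseteq\mathrm{out}(\alpha)$, let $S(\alpha,W)$ be the summary $\Lambda(W)\to\alpha^W$.

**Lemma A.1.** *Let a rule $\sigma$ produce $\alpha$ from $\gamma_1,\dots,\gamma_k$. Let $V$ contain all outer nulls joined at $\alpha$, and no null born at $\alpha$. Then the body of $\sigma$ matches $\gamma_1^V,\dots,\gamma_k^V$, and applying $\sigma$ gives a specialization of $\alpha^V$. If an inner null is born at $\alpha$, we apply the corresponding instantiated rule of $\Sigma_K$ instead.*

*Proof.* Let $Y$ be a body variable with value $u$. If $u$ is inner, every occurrence of $Y$ faces the entry $\mathrm{sk}(u)$. If $u\in V$, every occurrence faces $x_u$. Otherwise $Y$ is not a join variable, so its occurrences face twin positions of one pattern, which have equal entries. Constants are inner. Thus the match is well defined.

The resulting head has the required entry wherever $\alpha$ has an inner term or a member of $V$. For a newly born inner null, this holds because its parents are inner. Finally, each pair of positions that generates the twin relation of $\alpha$ receives equal entries. ∎

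Call $t\in V$ *available in $V$* if $S(\beta_t,V\cap\mathrm{par}(t))\in\Theta$.

**Lemma A.2.** *Let $U\subseteq V$. Suppose that each member of $V\setminus U$ is available in $V$ and is not a parent of a member of $U$. Then $|V\setminus U|$ applications of summaries from $\Theta$ extend $\Lambda(U)$ to $\Lambda(V)$.*

*Proof.* For $u\in U$, the assumption on parents gives $\beta_u^U=\beta_u^V$. Treat the nulls $t\in V\setminus U$ in order of birth, and let $W=V\cap\mathrm{par}(t)$. When $t$ is treated, the atoms $\beta_u^V$ with $u\in W$ are present, and $x_t$ does not yet occur. So $S(\beta_t,W)$ applies and produces $\beta_t^W$. Naming its fresh last argument $x_t$ gives $\beta_t^V$. ∎

**Lemma A.3.** *In a $K$-anchored derivation:*

1. *if $t\in\mathrm{out}(\alpha)$, then $\mathrm{pend}(\beta_t)\subseteq\mathrm{pend}(\alpha)\cap\mathrm{par}(t)$;*
2. *if $\mathrm{pend}(\alpha)\subseteq W\subseteq\mathrm{out}(\alpha)$, then $S(\alpha,W)\in\Theta$.*

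*Proof.* Both parts are by induction along the derivation.

*Part 1.* The members of $\mathrm{pend}(\beta_t)$ occur in $\beta_t$ and are older than $t$. So they are parents of $t$. This settles the case $\alpha=\beta_t$. Otherwise $t$ is a frontier value and occurs in a premise $\gamma$. By induction, $\mathrm{pend}(\beta_t)\subseteq\mathrm{pend}(\gamma)\subseteq J(\alpha)$. As parents of a frontier value, these nulls lie in $\mathrm{pend}(\alpha)$.

*Part 2.* If $\alpha\in D$, one application of $\Sigma_K$ suffices. If $\alpha=\beta_t$ with $t\in W$, then $\Lambda(W)$ already contains a specialization of $\alpha^W$.

In the remaining case, all members of $W$ are frontier values. Let $\gamma_1,\dots,\gamma_k$ be the premises, and put $V=W\cup J(\alpha)$. Each member of $J(\alpha)$ occurs in a premise, so $|V\setminus W|\le bw$. Consider $t\in V\setminus W$.

- It is not a parent of a member of $W$. Otherwise $t\in\mathrm{pend}(\alpha)\subseteq W$.
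- It occurs in some $\gamma_i$, and $\mathrm{pend}(\gamma_i)\subseteq V$. Part 1 gives $\mathrm{pend}(\beta_t)\subseteq V\cap\mathrm{par}(t)$. By the induction hypothesis for $\beta_t$, the null $t$ is available in $V$.

Lemma A.2 therefore extends $\Lambda(W)$ to $\Lambda(V)$ in at most $bw$ applications.

Next, $\mathrm{pend}(\gamma_i)\subseteq V\cap\mathrm{out}(\gamma_i)$. By induction, $S(\gamma_i,V\cap\mathrm{out}(\gamma_i))\in\Theta$. Thus $k\le b$ further applications produce $\gamma_1^V,\dots,\gamma_k^V$.

By Lemma A.1, one more application gives a specialization of $\alpha^V$, and hence of $\alpha^W$. We have used at most $L$ applications. Since $\Theta$ is stable, $S(\alpha,W)\in\Theta$. ∎

**Proof of Proposition 2.** Each $t\in V$ occurs in some $\alpha\in M$, and $\mathrm{pend}(\alpha)\subseteq\mathrm{out}(\alpha)\subseteq V$. By Lemma A.3, $t$ is available in $V$. Apply Lemma A.2 with $U=\emptyset$. Then apply $S(\alpha,\mathrm{out}(\alpha))$, which is in $\Theta$ and has no existential variables. ∎

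**Proof of Theorem 1.**

*The database.* Code an atom by $w+1$ cells: its predicate, then its arguments, padded with a symbol $\Box$. The *blank* atom has $\Box$ in all cells. Code a summary by a row of $(w+1)^2$ cells: its body, padded with blank atoms to length $w$, then its head. Its variables are written as *tokens* from a fixed list $v_1,\dots,v_{w(w+1)}$.

Let $\Omega$ be the disjoint union of $K$, the predicate names, the tokens and $\{\Box,0,1\}$. The auxiliary symbols never occur in input queries. The database $G=G(\mathcal P,K)$ has these tables:

- $\mathit{Sum}$, with the rows for $\Theta$ and one entirely blank row;
- $\mathit{Const}$, with the constants of $\mathcal P$;
- $\mathit{Bit}=\{0,1\}$ and the truth table $\mathit{Nand}$;
- $\mathit{Eq}$ and $\mathit{Tok}$, the graphs of the $0/1$-valued functions on $\Omega^2$ and $\Omega$ that test equality and being a token.

Part 1 follows from Lemma 1.

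*The query.* A *value* is a pair $(u,k)$, where $u\in\Omega$ and $k$ is a number written with $\lambda=\lceil\log_2(r(w+1)+1)\rceil$ bits. It is represented by $\lambda+1$ variables, the last $\lambda$ of them constrained by $\mathit{Bit}$. The value $(u,0)$ stands for $u$. Values $(\Box,k)$ with $k>0$ stand for nulls.

For $i=1,\dots,r$, quantify existentially a row $R_i$ and a value $E_i[c]$ for each cell $c$. Also quantify a value $E[Y]$ for each variable $Y$ of $q$. Impose the following conditions.

1. $\mathit{Sum}(R_i)$ holds. If $R_i[c]$ is not a token, then $E_i[c]=(R_i[c],0)$. If $R_i[c]=R_i[c']$, then $E_i[c]=E_i[c']$.
2. If $c$ is the $j$-th head cell, and $R_i[c]$ is a token found in no earlier cell of $R_i$, then $E_i[c]=(\Box,(i-1)(w+1)+j)$.
3. Each body atom of $E_i$ is blank or equals the head of some $E_{i'}$ with $i'<i$.
4. Each atom of $q$ equals the head of some $E_i$. Here a variable $Y$ is coded by $E[Y]$, and any other symbol $u$ by $(u,0)$.
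5. For each answer variable $X$, $\mathit{Const}(X)$ holds and $E[X]=(X,0)$.

Apart from the conjuncts over $\mathit{Sum}$, $\mathit{Const}$ and $\mathit{Bit}$, this is a Boolean combination of equalities and token tests. It has a NAND circuit of size $O(r^2w^4\lambda)$. Introduce an existential variable for each test and each gate, constrain it by $\mathit{Eq}$, $\mathit{Tok}$ or $\mathit{Nand}$, and set the output to $1$. The result is the CQ $q^*$. It uses only $q$ and $w$, which proves Part 2.

*Correctness.* If $q$ mentions a constant that is not in $\mathcal P$, both answer sets are empty. Assume it does not.

Condition 1 says that $E_i$ instantiates the row $R_i$ consistently. Condition 3 says that its premises were produced earlier. By induction on $i$, each null in its head has number at most $i(w+1)$. Hence Condition 2 gives distinct fresh nulls to its existential variables. Blank rows do nothing.

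So $\bar a\in q^*(G)$ exactly when at most $r$ applications of $\Theta$, starting from the empty instance, yield a match of $q$ with answer tuple $\bar a$ of constants of $\mathcal P$.

By Lemma 1, the result of such a sequence maps into $\mathcal C$ by a homomorphism that fixes $K$. Thus $\bar a\in\mathit{ans}(q,\mathcal P)$.

Conversely, let $\mathcal P$ be $K$-anchored and let $\bar a$ be an answer. It has a match in a complete $K$-anchored derivation. The image of this match has at most $n$ atoms and a set $V$ of at most $m$ outer nulls. Proposition 2 produces their patterns $\alpha^V$ in at most $m+n$ applications. These patterns contain a match with the same answer tuple. ∎

**Proof of Theorem 2.**

*Part 1.* Enumerate all sequences of at most $m$ applications of $\Theta$ to the empty instance, using separate nulls for each sequence. There are at most $(1+|\Theta|(m+1)^w)^m$ of them. To each result, add all atoms obtainable from it by one application of a summary of $\Theta$ without existential variables.

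Let $I_m$ be the union, with the non-constant elements of $K$ regarded as nulls. By Lemma 1, the time bound holds and $I_m$ maps into $\mathcal C$. By Proposition 2, it yields every answer to every query with at most $m$ variables.

*Part 2.* Take the database $\{u(a),c(c_1),\dots,c(c_N)\}$ and the rules

$$u(X),c(Z)\to\exists Y\,p(X,Z,Y),\qquad p(X,Z,Y)\to u(Y).$$

No body repeats a variable, so the rules are sticky. Put $k=\lfloor m/2\rfloor$. For each word $l_1\dots l_k$ over $c_1,\dots,c_N$, the Boolean query

$$p(a,l_1,Y_1),\ p(Y_1,l_2,Y_2),\ \dots,\ p(Y_{k-1},l_k,Y_k)$$

is entailed. Choose a match of it in $I_m$, and record the image of $Y_k$.

Suppose that two words give the same term. Then $I_m$ satisfies the conjunction of their two queries with the last variables identified. This query has $2k-1$ variables. It is false in $\mathcal C$, where the last term of such a path determines its word. Hence the $N^k$ recorded terms are distinct. ∎

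**Proof of Lemma 2.** If $z$ reaches $\pi$ through a summary with empty body, the claim follows from Lemma 1. Otherwise fix a frame for $\pi$, a relevant $x_i$, and the corresponding $\Gamma$.

By Lemma 1, there is a homomorphism $g$ from $\Gamma$ to $\mathcal C$. For a node $(A,j)$, let $\mathrm{val}(A,j)$ be the set of terms at index $j$ in the images of $A$ under extensions of $g$ into $\mathcal C$. These sets are nonempty, again by Lemma 1.

Consider an edge from $(A_l,j)$ to $(A',j')$ and a term $v\in\mathrm{val}(A_l,j)$. Choose an image of $A_l$ that witnesses $v$, and any images of the other patterns that define the edge. Their existential variables are disjoint, so these choices give a trigger on $\mathcal C$. Its conclusion shows that $\mathrm{val}(A',j')$ contains $v$ or, for a special edge, a term with $v$ as an argument.

Every homomorphism from $\Gamma\cup\{F_i\}$ to $\mathcal C$ extends to the whole frame. In $\mathcal C$, an atom $B_f(\bar t,t)$ forces $t=f(\bar t)$. Since $x_i$ is relevant, its image is a subterm of a term at $\pi$.

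Consequently, if a node feeds $\pi$, every term in its set $\mathrm{val}$ is a subterm of a term at $\pi$. A node with entry $z$ gives the first claim. A node on a cycle with a special edge has terms of unbounded depth, which gives the second. ∎

**Proof of Lemma 3.** Let $\gamma$ be an atom of the derivation with $t^*$ at $\pi$. List $V=\mathrm{out}(\gamma)$ in order of birth as $t_1,\dots,t_k$. Let $h$ be the maximum depth in $K$, and let $Q$ bound the number of nodes of every flow graph. Put $H=h+wQ$.

Suppose first that $t^*$ is inner. Then Part 2 is vacuous, and in Part 1 we have $z=\mathrm{sk}(t^*)$. Proposition 2 produces $\gamma^V$ from the empty instance in at most $w+1\le L$ applications. So the summary with empty body and head $\gamma^V$ is in $\Theta$, and $z$ reaches $\pi$.

Now let $t^*$ be outer. By Proposition 2, the atoms $F_i=\beta_{t_i}^V$ and $E=\gamma^V$ form a frame for $\pi$, since each follows from its predecessors by one application. Call $t_i$ relevant if $x_{t_i}$ is. Then $t^*$ is relevant, and so is every parent in $V$ of a relevant null.

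**Claim.** *Let $t=t_i$ be relevant, and put $W=V\cap\mathrm{par}(t)$. Let $t=u_0,u_1,\dots,u_l$ be terms, each a parent of the preceding one. Suppose that $u_0,\dots,u_{l-1}$ are outer and occur in no $\beta_v$ with $v\in W$. Then the flow graph for $x_{t}$ has a walk through nodes $N_l,\dots,N_0$, in this order, with a special edge between consecutive ones. The node $N_0$ is the last argument of $F_i$. Each $N_j$ has the form $(\alpha^W,c)$, where $u_j$ is argument $c$ of $\alpha$.*

To prove the claim, put $\Gamma=\{F_1,\dots,F_{i-1}\}$. Consider an outer null joined at an atom on which $\beta_t$ depends. It is older than $t$. By $K$-stickiness it occurs in both $\beta_t$ and $\gamma$, so it belongs to $W$.

Hence $\mathrm{pend}(\alpha)\subseteq W\cap\mathrm{out}(\alpha)$ for every $\alpha$ on which $\beta_t$ depends. By Lemma A.3, $S(\alpha,W\cap\mathrm{out}(\alpha))\in\Theta$. The body of this summary maps into $\Gamma$, fixing each $x_u$. So $\alpha^W$ is a $\Gamma$-pattern. In particular, $\beta_t^W$ is $F_i$, with $x_t$ existential.

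Start at the last argument of $\beta_t$ and move backwards through the derivation. Suppose that the current atom $\alpha$ has $u_j$ at the current index, with $j<l$. By the assumptions on $u_j$, the atom $\alpha$ is not in $D$. Nor is it the birth atom of an inner null or of a member of $W$.

- If $\alpha=\beta_{u_j}$, move to a premise occurrence of a frontier variable with value $u_{j+1}$.
- Otherwise, move to a premise occurrence of the frontier variable at the current index.

By Lemma A.1, applied with $W$, each move follows an edge backwards. In the first case the edge is special. Each move goes to an earlier atom, so we eventually arrive at $u_l$. This proves the claim.

*Part 1.* Let $t$ be the oldest relevant null whose name has $z$ as a subterm. Choose a chain of parents $t=u_0,\dots,u_l$ with $\mathrm{sk}(u_l)=z$. For $j<l$, the name of $u_j$ has $z$ as a proper subterm, so $u_j$ is outer. If $u_j$ occurred in $\beta_v$ with $v\in W$, then $v$ would be an older relevant null whose name contains $z$. Thus the claim applies. The node $N_l$ has entry $z$ and feeds $\pi$.

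*Part 2.* Some relevant $t$ satisfies

$$\mathrm{depth}(t)>Q+\max\bigl(\{h\}\cup\{\mathrm{depth}(v):v\in V\cap\mathrm{par}(t)\}\bigr).$$

Otherwise, by induction on $i$, every relevant $t_i$ would have depth at most $h+iQ$. This would give $\mathrm{depth}(t^*)\le H$.

Starting from $u_0=t$, choose a deepest parent $Q$ times. All of $u_0,\dots,u_Q$ are deeper than every element of $K$ and every member of $W$. So the claim applies. Two of the $Q+1$ nodes $N_j$ coincide. This gives a cycle with a special edge whose nodes feed $\pi$. ∎

**Proof of Theorem 3.**

*Part 1.* Suppose that a branch with $\Pi\supseteq\Pi^*$ arrives at Step 4 with base $K$. We first show:

(†) In every $K$-sticky derivation, all terms at positions of $\Pi$ have their names in $K$.

Otherwise, take a minimal subterm $z\notin K$ of such a name. Then $z\in K^+\setminus K$, and $z$ is not a proper subterm of any element of $K^+$. The derivation is also $K^+$-sticky. By Lemma 3(1), applied with base $K^+$, the term $z$ reaches a position of $\Pi$. So Step 3 would have applied, a contradiction.

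Next, the oblivious chase is $K$-sticky. If not, let $\gamma$ be the first atom that lacks an outer null $u$ joined at an atom $\alpha$ on which $\gamma$ depends. The prefix before $\gamma$ is $K$-sticky and contains the premises of $\alpha$. Since $\mathcal P$ is in GSCh, $u$ occurs at a finite position in one of those premises. That position lies in $\Pi^*\subseteq\Pi$, contrary to (†).

Now apply (†) to the whole chase. It gives $\Pi=\Pi^*$ and $K\supseteq K^*$. By Lemma 2, the branch for $\Pi^*$ adds only elements of $K^*$, so $K=K^*$.

There are finitely many Skolem terms of each depth. Hence every position outside $\Pi^*$ holds terms of unbounded depth, and is pumpable by Lemma 3(2). So the branch returns $K^*$, and $\mathcal P$ is $K^*$-anchored.

By Lemma 2, every branch that returns has $\Pi\supseteq\Pi^*$, so no other output is possible. The branch for $\Pi^*$ does arrive at Step 4, after at most $|K^*|$ additions.

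In each of its rounds, $|K^+|\le(s+|K^*|)^w$. Lemma 1 then bounds the time for the summaries by $(s+|K^*|)^{O(b^2w^4)}$. Frames have at most $w+1$ atoms, and edges are found by trying a rule on at most $b$ patterns. So all flow graphs can be built and searched within the same bound. Interleaving the $2^\nu$ branches gives the stated time. Theorem 1 then answers all CQs.

*Part 2.* Let $D^\circ$ contain all atoms over the original schema that can be formed from the constants of $\Sigma$ and $2w$ further constants. Run FindBase on $(\Sigma,D^\circ)$. Let $d$ be the maximum depth in the returned base.

Take any database $D$. In an oblivious chase, represent the null created by a trigger for $\sigma$ as a term $g_\sigma(\bar t)$, where $\bar t$ lists the values of all body variables. Distinct nulls then have distinct representations.

Let $\eta$ be any map from the constants of $(\Sigma,D)$ to those of $D^\circ$ that fixes the constants of $\Sigma$. It extends to these terms and sends $D$ into $D^\circ$. By induction, it sends the atoms and triggers of the chase of $D$ to atoms and triggers of the chase of $D^\circ$. It preserves the depth of names.

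Suppose that a null $u$ is joined at $\alpha$ in the chase of $D$, and is missing from an atom $\gamma$ that depends on $\alpha$. Each term of $\gamma$ differs from $u$ at some node of their representations. If one of the two labels there is a function symbol, every $\eta$ preserves the difference. Otherwise the labels are two distinct constants. At most $2w$ constants arise in this way. Choose $\eta$ to be injective on them together with the constants of $\Sigma$.

Then $\eta(u)$ is the value of a repeated variable in a trigger of the chase of $D^\circ$. It is missing from $\eta(\gamma)$, which is the conclusion of that trigger or follows from it by a chain of triggers. Since $(\Sigma,D^\circ)$ is in GSCh, $\eta(u)$ occurs at a finite position. Its name therefore belongs to the returned base, and $u$ has depth at most $d$.

Thus the oblivious chase of $(\Sigma,D)$ is $K_d$-sticky. The polynomial bounds follow from (1) and Theorem 1. ∎

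## References

1. Arenas, M., Gottlob, G. and Pieris, A. Expressive Languages for Querying the Semantic Web. *ACM TODS*, 2018, 43(3).
2. Bertossi, L. and Milani, M. Extending Sticky-Datalog± via Finite-Position Selection Functions: Tractability, Algorithms, and Optimization. arXiv:2108.00903, 2021.
3. Calì, A., Gottlob, G. and Pieris, A. Towards More Expressive Ontology Languages: The Query Answering Problem. *Artificial Intelligence*, 2012, 193:87–128.
4. Fagin, R., Kolaitis, P. G., Miller, R. J. and Popa, L. Data Exchange: Semantics and Query Answering. *TCS*, 2005, 336:89–124.
5. Gottlob, G., Manna, M. and Pieris, A. Polynomial Combined Rewritings for Existential Rules. *Proc. KR*, 2014.
6. Gottlob, G., Manna, M. and Pieris, A. Polynomial Combined First-Order Rewritings for Linear and Guarded Existential Rules. *Artificial Intelligence*, 2023, 321:103936.
7. Gottlob, G., Rudolph, S. and Šimkus, M. Expressiveness of Guarded Existential Rule Languages. *Proc. PODS*, 2014.
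8. Gottlob, G. and Schwentick, T. Rewriting Ontological Queries into Small Nonrecursive Datalog Programs. *Proc. KR*, 2012.
9. Leone, N., Manna, M., Terracina, G. and Veltri, P. Efficiently Computable Datalog∃ Programs. *Proc. KR*, 2012.
10. Lutz, C., Toman, D. and Wolter, F. Conjunctive Query Answering in the Description Logic EL Using a Relational Database System. *Proc. IJCAI*, 2009.
11. Marnette, B. Generalized Schema-Mappings: From Termination to Tractability. *Proc. PODS*, 2009.
12. Marnette, B. Resolution and Datalog Rewriting Under Value Invention and Equality Constraints. arXiv:1212.0254, 2012.
13. Milani, M. and Bertossi, L. Extending Weakly-Sticky Datalog±: Query-Answering Tractability and Optimizations. arXiv:1607.02682, 2016.
14. Milani, M., Calì, A. and Bertossi, L. A Hybrid Approach to Query Answering under Expressive Datalog±. arXiv:1604.06770, 2016.
15. Ostropolski-Nalewaja, P., Marcinkowski, J., Carral, D. and Rudolph, S. A Journey to the Frontiers of Query Rewritability. *Proc. PODS*, 2022.
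16. Thomazo, M. and Rudolph, S. Mixing Materialization and Query Rewriting for Existential Rules. *Proc. ECAI*, 2014.
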